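\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\V}{\tilde{V}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{st}{Statement}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[The Gaussian formula for mixed volumes]{A short proof of the Gaussian formula for mixed volumes of convex $GB$-sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K_1,\dots,K_k$ be non-empty convex $GB$-sets in a separable Hilbert space. Write $\spec_k K_i\subset\R^k$ for the closed image of $K_i$ under $k$ independent isonormal processes, taken in natural modifications. For compact $K_i$, Dospolova extended a theorem of Tsirelson by showing that the mixed volume is given by
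\[
\V(K_1,\dots,K_k)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\V_k(\spec_kK_1,\dots,\spec_kK_k),
\]
where $\kappa_k$ is the volume of the unit ball in $\R^k$.

We give a short proof of this formula from textbook properties of finite-dimensional mixed volumes and the monotone convergence theorem. Tsirelson's theorem is not used and is recovered as a special case. The same tools give the mixed volume of the closed convex hulls of two orthogonal Wiener spirals in a few lines.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Intrinsic volumes}
Let $K\subset\R^d$ be a \emph{convex body}, by which we mean a non-empty convex compact set, possibly without interior points. Let $B^d$ be the unit ball of $\R^d$ and $\kappa_d$ its volume, with $\kappa_0=1$. The Steiner formula
\[
\Vol_d(K+\lambda B^d)=\sum_{k=0}^d\kappa_{d-k}V_k(K)\lambda^{d-k},\qquad\lambda\geq0,
\]
defines the \emph{intrinsic volumes} $V_k(K)$.

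Throughout, $H$ is a real separable infinite-dimensional Hilbert space. Following Sudakov \cite{Su} and Chevet \cite{Ch}, for a non-empty convex $K\subset H$ one puts $V_k(K)=\sup V_k(K')$, where $K'$ runs over the finite-dimensional convex bodies contained in $K$.

\subsection{The theorems of Sudakov and Tsirelson}
An \emph{isonormal process} is a centered Gaussian process $(\xi(\theta))_{\theta\in H}$ with $\E\xi(\theta)\xi(\theta')=\langle\theta,\theta'\rangle$. One calls $K\subset H$ a \emph{$GB$-set} if some modification of $\xi$ is almost surely (a.s.) bounded on $K$. A modification is \emph{natural} on $K$ if it is a.s.\ continuous with respect to some separable metric on $K$. Tsirelson \cite{Ts76} introduced natural modifications and showed that every $GB$-set admits one.

Fix $k\geq1$, take independent isonormal processes $\xi_1,\dots,\xi_k$, and put
\[
X=(\xi_1,\dots,\xi_k),\qquad c_k=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}.
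\]
The \emph{spectrum} of a convex $GB$-set $K$ is the random set
\[
\spec_kK=\cl X(K)\subset\R^k,
\]
where the $\xi_j$ are taken in natural modifications on $K$. As in \cite{DGZ}, we include the closure in the definition. This affects neither volumes nor mixed volumes; see Remark~\ref{closure}.

\begin{thm}[Sudakov \cite{Su} for $k=1$; Tsirelson \cite{Ts85}]\label{ts}
If $K\subset H$ is a non-empty convex compact $GB$-set, then $V_k(K)=c_k\,\E\Vol_k(\spec_kK)$.
\end{thm}

\subsection{Mixed volumes}
The \emph{mixed volume} $\V_d$ is the symmetric function of $d$ convex bodies in $\R^d$ determined by Minkowski's expansion
\begin{equation}\label{mink}
\Vol_d(\lambda_1C_1+\dots+\lambda_sC_s)=\sum_{i_1,\dots,i_d=1}^s\lambda_{i_1}\cdots\lambda_{i_d}\V_d(C_{i_1},\dots,C_{i_d}),\qquad\lambda_i\geq0.
\end{equation}
We write $C[m]$ for $m$ copies of $C$ and $\bK$ for a tuple $(K_1,\dots,K_k)$. Operations on tuples act entrywise, so that $T\bK=(TK_1,\dots,TK_k)$. For $k\leq d$ convex bodies in $\R^d$, put
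\[
\Phi_d(\bK)=\frac{\binom dk}{\kappa_{d-k}}\,\V_d(\bK,B^d[d-k]).
\]
By the Steiner formula, $\Phi_d(K[k])=V_k(K)$.

\section{Main results}

\subsection{The Gaussian formula for mixed volumes}
Dospolova \cite{Do} defined the mixed volume of non-empty convex sets $K_1,\dots,K_k\subset H$ by
\begin{equation}\label{def}
\V(K_1,\dots,K_k)=\sup\Phi_d(K_1',\dots,K_k').
\end{equation}
Here $d\geq k$ is arbitrary, and the $K_i'\subset K_i$ are convex bodies lying in a common $d$-dimensional subspace, which is identified isometrically with $\R^d$. Our purpose is to give a simpler proof of her main result \cite[Theorem 3]{Do}. It is stated there for compact sets, an assumption that we shall not need.

\begin{thm}[Dospolova]\label{main}
For every $k\geq1$ and all non-empty convex $GB$-sets $K_1,\dots,K_k\subset H$,
\begin{equation}\label{formula}
\V(K_1,\dots,K_k)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\V_k(\spec_kK_1,\dots,\spec_kK_k).
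\end{equation}
\end{thm}

\begin{rem}
In \cite{Do}, $H$ is the kernel of a centered Gaussian measure $\gamma$ on a space $E$, and the expectation is also written as an integral over $E^k$. This is \eqref{formula} on the probability space $(E^k,\gamma^{\otimes k})$, with $\xi_j(\theta)$ the measurable linear functional $\langle\theta,x_j\rangle$.
\end{rem}

\begin{rem}
If all the $K_i$ equal $K$, then each $K_i'$ in \eqref{def} may be enlarged to $\conv(K_1'\cup\dots\cup K_k')$. Hence $\V(K[k])=V_k(K)$, and Theorem~\ref{main} contains Theorem~\ref{ts}.
\end{rem}

The proof in \cite{Do} obtains the finite-dimensional case by polarizing Theorem~\ref{ts}, and checks by a separate computation that $\Phi_d$ does not depend on $d$. To pass to $H$, it derives the existence of natural modifications from Sudakov's results and the theorem on oscillations of Gaussian processes. It then applies a lemma of Tsirelson on simultaneous approximation.

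The proof below uses none of these results. We work with the closed image of a countable dense subset of $K$, which requires no choice of modification. This set is monotone in $K$ and is exhausted by images of polytopes, and these two facts give the two inequalities in \eqref{formula}. It equals the spectrum for any natural modification, because the countable subset can be chosen dense in the corresponding metric too. In finite dimensions we show that both sides of \eqref{formula} are multiples of one rotational average. The independence of $d$ is then automatic.

The ingredients have earlier sources. The closest is Vitale's derivation of Theorem~\ref{ts} in $\R^d$ \cite{Vi08,Vi10}, which treats the ball as the mean of a random segment and uses the orthogonal invariance of a Gaussian matrix. Our finite-dimensional step applies his idea directly to mixed volumes, with Tonelli's theorem in place of a law of large numbers, and in effect reproves Kubota's formula. Malajovich \cite{Ma} also averaged over segments to study mixed volumes of projections. Identity \eqref{avg} below is standard; see \cite{Vi91} and \cite[Section 2.3]{BZ}. The use of countable dense sets goes back to Doob's notion of separability and is customary for $k=1$; see, e.g., \cite{Vi01}.

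\subsection{Example: two orthogonal Wiener spirals}
Let $K_1$ and $K_2$ be the closed convex hulls in $L^2[0,2]$ of the curves
\[
\{\mathbf 1_{[0,t]}:0\leq t\leq1\}\qquad\text{and}\qquad\{\mathbf 1_{[2-t,2]}:0\leq t\leq1\}.
\]
Both are compact $GB$-sets \cite{GV,Do}.

\begin{thm}[{Dospolova \cite[Theorem 4]{Do}}]\label{wiener}
For these two sets, $\V(K_1,K_2)=2$.
\end{thm}

We deduce this from Theorem~\ref{main} without differentiating support functions. Expected mixed volumes of convex hulls of much more general independent processes were computed by Bolotin and Zaporozhets \cite{BZ}.

Section~\ref{prelim} contains one lemma on the spectrum and lists the facts we quote about mixed volumes. Theorems~\ref{main} and~\ref{wiener} are proved in Sections~\ref{proof} and~\ref{example}.

\section{Preliminaries}\label{prelim}

\subsection{The spectrum of a $GB$-set}
Let $X$ be taken in an arbitrary modification. For fixed $\theta,\theta'\in H$ and $a,b\in\R$,
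\begin{equation}\label{lin}
X(a\theta+b\theta')=aX(\theta)+bX(\theta')\quad\text{a.s.},
\end{equation}
since each coordinate of the difference has mean and variance zero.

\begin{lm}\label{spec}
Let $K\subset H$ be a non-empty convex $GB$-set, let $D=\{\theta_1,\theta_2,\dots\}$ be a norm-dense subset of $K$, and put $S(K)=\cl X(D)$.
\begin{enumerate}
\item[(a)] Up to a null event, $S(K)$ depends neither on $D$ nor on the modification. If $K'\subset K$ is non-empty and convex, then $S(K')\subset S(K)$ a.s.
\item[(b)] Almost surely, $S(K)$ is a convex body and is the Hausdorff limit of the increasing polytopes $\conv\{X(\theta_1),\dots,X(\theta_n)\}$. In particular, it is measurable.
\item[(c)] For any natural modifications of $\xi_1,\dots,\xi_k$ on $K$, we have $\spec_kK=S(K)$ a.s.
\end{enumerate}
\end{lm}

\begin{proof}
Every $\theta\in K$ is the limit of a sequence in $D$. The values of $X$ on this sequence converge to $X(\theta)$ in $L^2$, hence a.s.\ along a subsequence. Thus
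\begin{equation}\label{in}
X(\theta)\in S(K)\quad\text{a.s., for each fixed }\theta\in K.
\end{equation}

(a) Apply \eqref{in} to the points of any other countable dense subset of $K$, or of $K'$. Any two modifications agree a.s.\ on all of $D$.

(b) The set $X(D)$ is a.s.\ bounded by the $GB$-property. By \eqref{lin} and \eqref{in}, a.s.\ all midpoints of pairs of its points lie in $S(K)$. So $S(K)$ is compact and midpoint convex, hence convex. By compactness, for every $\varepsilon>0$ finitely many of the points $X(\theta_n)$ form an $\varepsilon$-net in $S(K)$, which gives the convergence.

(c) Let $\xi_j$ be a.s.\ continuous in a separable metric $\rho_j$, and let $\rho$ be the sum of $\rho_1,\dots,\rho_k$ and the norm metric. The space $(K,\rho)$ is separable, being the diagonal in a finite product of separable metric spaces. By (a), we may take $D$ to be $\rho$-dense. Then $X(K)\subset\cl X(D)$ a.s.\ by continuity.
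\end{proof}

\subsection{Properties of mixed volumes}
Mixed volumes are non-negative, monotone under inclusion, and jointly continuous in the Hausdorff metric \cite[Section 5.1]{Sch}. We need three more facts about convex bodies $C_1,\dots,C_d\subset\R^d$.

\begin{enumerate}
\item[(P1)] For every linear map $T$ of $\R^d$ and all $v_1,\dots,v_d\in\R^d$, expansion \eqref{mink} gives
\begin{align*}
\V_d(TC_1,\dots,TC_d)&=|\det T|\,\V_d(C_1,\dots,C_d),\\
d!\,\V_d([0,v_1],\dots,[0,v_d])&=|\det(v_1,\dots,v_d)|.
\end{align*}
\item[(P2)] Let $h_C(u)=\max_{x\in C}\langle x,u\rangle$. Then $\V_d(C_1,\dots,C_d)=\int h_{C_1}\,d\mu$, where $\mu$ is a finite measure on the unit sphere depending only on $C_2,\dots,C_d$ \cite[Theorem 5.1.7]{Sch}.
\item[(P3)] If $C_1,\dots,C_m$ lie in an $m$-dimensional subspace $L$, and $Q$ is the orthogonal projection onto $L^\perp$, then
\[
\binom dm\V_d(C_1,\dots,C_d)=\V_m(C_1,\dots,C_m)\,\V_{d-m}(QC_{m+1},\dots,QC_d).
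\]
The two factors are computed in $L$ and $L^\perp$, and $\V_0=1$ \cite[Theorem 5.3.1]{Sch}.
\end{enumerate}

Let $Z_1,\dots,Z_m$ be independent random convex bodies containing $0$, with $\E h_{Z_j}(u)=r<\infty$ for all $j$ and all unit vectors $u$. Since $h_{B^d}(u)=1$, applying (P2) and Tonelli's theorem to one argument at a time gives
\begin{equation}\label{avg}
\E\V_d(C_1,\dots,C_{d-m},Z_1,\dots,Z_m)=r^m\,\V_d(C_1,\dots,C_{d-m},B^d[m]).
\end{equation}
For segments $Z_j=[0,g_j]$ with independent standard Gaussian vectors $g_j$, this holds with $r=\E\max(0,\langle g_j,u\rangle)=(2\pi)^{-1/2}$.

\section{Proof of Theorem \ref{main}}\label{proof}

By Lemma~\ref{spec}(c), we have to show that $\V(\bK)=c_k\,\E\V_k(S(\bK))$.

\medskip
\textbf{Case 1.} The $K_i$ are finite-dimensional convex bodies.

\begin{st}\label{fin}
Let $K_1,\dots,K_k\subset\R^d$ be convex bodies, $k\leq d$, and let $A$ be a $k\times d$ matrix with independent standard normal entries. Then $\Phi_d(\bK)=c_k\,\E\V_k(A\bK)$.
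\end{st}

\begin{proof}
Let $P\colon\R^d\to\R^k$ be the projection onto the first $k$ coordinates. Let $U$ be Haar distributed on the orthogonal group of $\R^d$ and independent of everything else. We show that both sides are multiples of
\[
M(\bK)=\E\V_k(PU\bK),
\]
with factors depending only on $k$ and $d$.

Any fixed $k\times d$ matrix $a$ can be written as $TPO$, where $T$ is a $k\times k$ matrix and $O$ is an orthogonal map taking the row space of $a$ into $\R^k\times\{0\}$. As $OU$ has the law of $U$, (P1) gives $\E\V_k(aU\bK)=\sqrt{\det aa^\top}\,M(\bK)$. As $AU$ has the law of $A$, it follows that
\[
\E\V_k(A\bK)=\alpha M(\bK),\qquad\alpha=\E\sqrt{\det AA^\top}\in(0,\infty).
\]

Next, put $m=d-k$. Any fixed tuple $\bI$ of segments $I_j=[0,v_j]$, $1\leq j\leq m$, is moved into $\ker P$ by some orthogonal map $O$. By (P1) and (P3),
\[
\binom dk\E\V_d(U\bK,\bI)=\V_m(O\bI)\,\E\V_k(POU\bK)=\frac{\Vol_m(I_1+\dots+I_m)}{m!}\,M(\bK),
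\]
where the last fraction is $1$ if $m=0$. Average this over independent standard Gaussian vectors $v_j$. By \eqref{avg} and the orthogonal invariance of $B^d$, the left-hand side becomes $(2\pi)^{-m/2}\kappa_m\Phi_d(\bK)$. So $\Phi_d$ is a multiple of $M$ as well, and
\[
\Phi_d(\bK)=c\,\E\V_k(A\bK)\qquad\text{with $c$ independent of $\bK$.}
\]

To find $c$, take all $K_i$ equal to $B^k\times\{0\}$. Then $\Phi_d(\bK)=\kappa_k$ by (P3), while $\V_k(A\bK)=\kappa_k|\det(g_1,\dots,g_k)|$, where $g_1,\dots,g_k$ are the first $k$ columns of $A$. By (P1) and \eqref{avg},
\[
\frac1c=\E|\det(g_1,\dots,g_k)|=k!\,\E\V_k([0,g_1],\dots,[0,g_k])=\frac{k!\,\kappa_k}{(2\pi)^{k/2}}=\frac1{c_k}.\qedhere
\]
\end{proof}

Now let the $K_i$ lie in a subspace $L\subset H$ of dimension $d\geq k$, identified with $\R^d$ by an orthonormal basis $e_1,\dots,e_d$. The matrix $A$ with columns $X(e_1),\dots,X(e_d)$ has independent standard normal entries. By \eqref{lin}, a.s.\ $X(\theta)=A\theta$ for all $\theta$ in a countable dense subset of $K_i$. Hence $S(K_i)=AK_i$ a.s., and Statement~\ref{fin} becomes
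\begin{equation}\label{case1}
\Phi_d(\bK)=c_k\,\E\V_k(S(\bK)).
\end{equation}
The right-hand side does not involve $L$, so $\Phi_d(\bK)$ depends neither on $L$ nor on $d$. By monotonicity it equals $\V(\bK)$.

\medskip
\textbf{Case 2.} The $K_i$ are arbitrary non-empty convex $GB$-sets.

For every tuple $\bK'$ admitted in \eqref{def}, relation \eqref{case1} and Lemma~\ref{spec}(a) give
\[
\Phi_d(\bK')=c_k\,\E\V_k(S(\bK'))\leq c_k\,\E\V_k(S(\bK)).
\]
Therefore $\V(\bK)\leq c_k\,\E\V_k(S(\bK))$.

For the converse, choose a dense sequence in each $K_i$, and let $F_{i,n}$ consist of its first $n$ terms. By Case 1, a.s.\ $S(\conv F_{i,n})=A(\conv F_{i,n})=\conv X(F_{i,n})$. Taking $K_i'=\conv F_{i,n}$ in \eqref{def} and using \eqref{case1}, we get
\[
\V(\bK)\geq c_k\,\E\V_k\bigl(\conv X(F_{1,n}),\dots,\conv X(F_{k,n})\bigr).
\]
By Lemma~\ref{spec}(b), the mixed volume on the right increases a.s.\ to $\V_k(S(\bK))$ as $n\to\infty$. Monotone convergence gives $\V(\bK)\geq c_k\,\E\V_k(S(\bK))$, and Theorem~\ref{main} follows. \qed

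\medskip
The next two remarks are not needed for the proof.

\begin{rem}
Both sides of \eqref{formula} are finite. Indeed, $\V_k(S(\bK))\leq\kappa_kR^k$, where $R$ is the supremum of $|X|$ over the countable sets defining $S(K_1),\dots,S(K_k)$. By Fernique's theorem \cite[Theorem 2.8.5]{Bo}, the supremum norm of an a.s.\ bounded centered Gaussian sequence has finite moments of all orders.
\end{rem}

\begin{rem}\label{closure}
For natural modifications the image $X(K)$ of a convex $GB$-set is itself a.s.\ convex. To see this, let $\rho$ be as in the proof of Lemma~\ref{spec}(c), and consider the quadruples $(s,t,u,\lambda)\in(K,\rho)^3\times[0,1]$ with $u=\lambda s+(1-\lambda)t$. They form a separable metric space. Almost surely the function $X(u)-\lambda X(s)-(1-\lambda)X(t)$ is continuous on this space and vanishes on a countable dense subset, hence everywhere. Passing to closures of bounded convex sets does not change the volumes in \eqref{mink}. So \eqref{formula} also holds with the unclosed images $X(K_i)$, as it is written in \cite{Do}.
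\end{rem}

\section{Proof of Theorem \ref{wiener}}\label{example}

The sets $K_1$ and $K_2$ are orthogonal and contain $0$, so $S(K_1)$ and $S(K_2)$ are independent and a.s.\ contain $0$. As a countable dense subset of $K_i$, take the rational convex combinations of the points of the $i$th curve with rational $t$. For a unit vector $u\in\R^2$, the process $\langle u,X\rangle$ is isonormal, so along either curve it has the law of a standard Brownian motion $W$. By \eqref{lin} and the reflection principle,
\[
\E h_{S(K_i)}(u)=\E\max_{0\leq t\leq1}W(t)=\E|W(1)|=\sqrt{2/\pi}.
\]
Since $c_2=1$, Theorem~\ref{main} and \eqref{avg} give
\[
\V(K_1,K_2)=\E\V_2(S(K_1),S(K_2))=\frac2\pi\,\kappa_2=2,
\]
as claimed. \qed

\begin{thebibliography}{99}

\bibitem{Bo} V.~I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{BZ} A.~Bolotin and D.~Zaporozhets, \emph{Expected mixed volumes of convex hulls of random walks and L\'evy processes}, arXiv:2610.10228.

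\bibitem{Ch} S.~Chevet, \emph{Processus Gaussiens et volumes mixtes}, Z. Wahrsch. Verw. Gebiete \textbf{36} (1976), 47--65.

\bibitem{Do} M.~Dospolova, \emph{Mixed volume of infinite-dimensional convex compact sets}, Zap. Nauchn. Sem. POMI \textbf{510} (2022), 98--123; arXiv:2303.15537. Numbering refers to the arXiv version.

\bibitem{DGZ} M.~Dospolova, M.~Germanskov and D.~Zaporozhets, \emph{Regularity of Gaussian processes, metric entropy and the Wills functional}, arXiv:2611.21460.

\bibitem{GV} F.~Gao and R.~A. Vitale, \emph{Intrinsic volumes of the Brownian motion body}, Discrete Comput. Geom. \textbf{26} (2001), 41--50.

\bibitem{Ma} G.~Malajovich, \emph{Average mixed volume under projection}, arXiv:1410.5756.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Su} V.~N. Sudakov, \emph{Geometric problems in the theory of infinite-dimensional probability distributions}, Proc. Steklov Inst. Math. \textbf{141} (1979).

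\bibitem{Ts76} B.~S. Tsirelson, \emph{The natural modification of a random process and its applications to random functional series and Gaussian measures}, Zap. Nauchn. Sem. LOMI \textbf{55} (1976), 35--63; English transl., J. Soviet Math. \textbf{16} (1981), 940--956.

\bibitem{Ts85} B.~S. Tsirelson, \emph{A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location.~II}, Theory Probab. Appl. \textbf{30} (1985), 820--828.

\bibitem{Vi91} R.~A. Vitale, \emph{Expected absolute random determinants and zonoids}, Ann. Appl. Probab. \textbf{1} (1991), 293--300.

\bibitem{Vi01} R.~A. Vitale, \emph{Intrinsic volumes and Gaussian processes}, Adv. in Appl. Probab. \textbf{33} (2001), 354--364.

\bibitem{Vi08} R.~A. Vitale, \emph{On the Gaussian representation of intrinsic volumes}, Statist. Probab. Lett. \textbf{78} (2008), 1246--1249.

\bibitem{Vi10} R.~A. Vitale, \emph{Convex bodies and Gaussian processes}, Image Anal. Stereol. \textbf{29} (2010), 13--18.

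\end{thebibliography}

\end{document}
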